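# Benign Overfitting of Two-Layer ReLU Networks on Full-Dimensional Inputs and Its Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU networks can overfit benignly on the sphere, where one neuron can isolate one observation. We study full-dimensional inputs, where no neuron can isolate an interior point. In every fixed dimension $d\ge2$, we give a data-independent initialization from which gradient flow converges to a consistent interpolant. Its excess risk is of order $(\log n)^{-1/2}$ for every Hölder target. We then prove lower bounds for the kernel regime. The rate $(\log n)^{-1/2}$ is optimal among balanced initializations, which memorize different observations at comparable cost. No initialization of polynomial width attains a polynomial rate, in contrast with the sphere. In dimension one, no initialization of any width is consistent for all affine targets.

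## 1 Introduction

A learning rule overfits benignly if it interpolates noisy labels while its excess risk tends to zero [2]. In fixed dimension, the usual kernels fail to do so, including the tangent kernels of standard ReLU networks [6, 12, 20].

Park, Blöbaum and Kasiviswanathan [19] showed that a different initialization removes this obstruction for uniform inputs on a sphere. A hyperplane can cut an arbitrarily small cap around any point of a sphere. Neurons active on such caps absorb the noise, and networks of polynomial width attain excess risk $O_{\Pr}(n^{-1/2})$ for regular targets. Their paper leaves other input distributions open.

This mechanism is unavailable when the inputs fill a ball or a cube. A half-space containing a given interior point then has mass bounded away from zero. We ask whether any initialization makes overfitting benign on such inputs, and at what rate.

**Informal Theorem (Theorems 3.2, 3.3 and 4.4).** *Let the inputs have a density bounded above and below on a convex body around the origin, and let the responses be bounded.*

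1. *For $d\ge2$, one data-independent sequence of initializations of polynomial width makes gradient flow converge to a consistent interpolant for every regression function. The excess risk is $O_{\Pr}((\log n)^{-1/2})$ for Hölder targets.*
2. *With noisy labels and in the kernel regime, no balanced initialization improves this rate. Every initialization of polynomial width has excess risk at least $n^{-o(1)}$.*
3. *For $d=1$, no initialization in the kernel regime is consistent for all affine targets.*

Our construction uses groups of parallel hyperplanes whose distances from a common anchor decrease geometrically. Differences within a group are indicators of nested thin slabs. With suitable multiplicities, each anchor creates a bounded number of strong directions and about $\log n$ weak directions of equal strength. With $N$ anchors, the variance is of order
$$\frac Nn+\frac n{N\log n},$$
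which is smallest at $N\asymp n/\sqrt{\log n}$. The lower bounds rest on a converse: for an arbitrary family of hyperplanes, such a plateau can extend over only a logarithmic factor in dimension.

### 1.1 Related Work

The closest result is [19], whose architecture and training procedure we use. It builds on Haas et al. [12], who obtain consistent interpolation by adding a narrow spike to a kernel, or high-frequency oscillations to the activation of an infinitely wide network. Mücke and Steinwart [18] construct consistent interpolating networks with two hidden layers directly, without gradient training. We keep one hidden layer, the ReLU activation and the raw inputs.

The inconsistency results in [6, 12, 14, 20] concern prescribed kernels or Sobolev norms. In dimension one, Lai et al. [15] treat a standard tangent kernel, and Joshi et al. [13] treat minimum-norm networks. Our lower bounds allow hyperplanes and multiplicities that depend arbitrarily on $n$ and on the distribution.

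The balance between few strong and many weak directions is the mechanism of Bartlett et al. [2]. Here both oversampling ratios are only $\sqrt{\log n}$, which is too small for matrix Chernoff bounds. We instead adapt the barrier method [3, 21], with the higher-power potentials of [1, 16]. Our geometric estimates use the frequency localization behind ridgelets [7] and Córdoba's maximal inequality [9].

## 2 Setup

The dimension and the law of $(x,y)$ are fixed. The input law $\rho$ is supported in the unit ball $\mathbb B\subset\mathbb R^d$, and $|y|\le1$. We assume that $\rho$ is *regular*:

- it has a bounded density;
- the density is bounded below on a ball $B(0,r_0)$;
- $\rho(B(x,t))\ge ct^d$ for all $x\in\operatorname{supp}\rho$ and $t\le1$.

Let $f^\star(x)=\mathbb E[y\mid x]$. The excess risk of $f$ is $\|f-f^\star\|_\rho^2$, and $\widehat R(f)$ is its mean squared training error. The i.i.d. training inputs are $X=(x_1,\dots,x_n)$. We write $|\cdot|$ for Euclidean norm and for Lebesgue measure. Constants $c,C>0$ may depend on $d$, $r_0$ and the data law. Throughout, $n$ is sufficiently large.

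With $\phi(u)=\max\{u,0\}$ and $z_x=(x,1)$, the network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m s_j\phi(\theta_j^\top z_x),\qquad s_j\in\{-1,1\}.$$
The rows $\theta_j$ follow the Clarke gradient flow of $\widehat R$. A *paired* initialization contains each row equally often with both signs, so that $f_{W(0)}=0$.

An initialization determines half-spaces $H_j=\{x:\theta_j(0)^\top z_x>0\}$ and features
$$\psi(x)=m^{-1/2}(\mathbf 1_{H_j}(x))_{j\le m},\qquad \Phi(x)=\psi(x)\otimes z_x .$$
Its tangent kernel is $k_m(x,u)=\Phi(x)^\top\Phi(u)$, with Gram matrix $K$. The *tangent interpolant* is
$$(\mathcal Iy)(x)=w^X(x)^\top y,\qquad w^X(x)=K^{-1}k_m(X,x).$$
It is the endpoint of training in the kernel, or lazy, regime [8]. We measure its accuracy by
$$\mathcal E_n=\mathbb E\min\{1,\|\mathcal Iy-f^\star\|_\rho^2\},$$
where the minimum is taken to be $1$ if $K$ is singular. Benign overfitting of the tangent interpolant means $\mathcal E_n\to0$. The truncation ensures that our lower bounds are not caused by rare large errors.

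## 3 Noise Fitting and Geometric Constraints

In this section $y=f^\star(x)+\xi$, where $\xi=\pm\sigma$ is an independent symmetric sign and $\sigma>0$. Let $Y=(x_1,\dots,x_{n-1})$ and
$$\Pi_Y(x)=\operatorname{dist}\bigl(\Phi(x),\operatorname{span}\Phi(Y)\bigr)^2 .$$
Then $1/\Pi_Y(x_n)=(K^{-1})_{nn}$. This is the squared parameter movement needed to change the last training prediction by one while preserving the others.

**Definition 3.1.** A sequence of initializations is *balanced* if $\mathbb E[\Pi_Y(x_n)]/\Pi_Y(x_n)=O_{\Pr}(1)$.

**Theorem 3.2.** *Let $d\ge2$.*

*(i) For every $A$ there is $C_A$ such that every initialization of width $m\le n^A$ satisfies*
$$\mathcal E_n\ge\exp\bigl(-C_A\sqrt{\log n\,\log\log n}\bigr).$$

*(ii) Every balanced sequence of initializations, of any widths, satisfies*
$$\liminf_{n\to\infty}\sqrt{\log n}\;\mathcal E_n>0 .$$

Both statements hold for every target, including $f^\star=0$. On the line the obstruction is stronger.

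**Theorem 3.3.** *Let $d=1$ and $\sigma\le1/2$. There is $c>0$ such that, for every initialization of any width, the values of $\mathcal E_n$ for the targets $f^\star(x)=1/2$ and $f^\star(x)=x/2$ sum to at least $c$.*

By conditioning, Theorems 3.2(i) and 3.3 also cover random initializations independent of the sample. The proofs are in Appendix A.

## 4 Regularization from Nested Slabs

From now on $d\ge2$, and the conditional response law is arbitrary.

### 4.1 Initialization

Set
$$D=\lceil n^{1/(100d^2)}\rceil,\quad L=\lfloor\tfrac14\log_2D\rfloor,\quad \gamma=L^{-1/2},\quad r=\frac D{\gamma n},\quad \mu=\frac1{LD},\quad r_1=\frac{r_0}{10}.$$
Thus $\gamma\asymp(\log n)^{-1/2}$ and $\mu r=\gamma/n$. Put $q=2d+7$ and $w_0=1/(nD^q)$. Choose $\lambda\in[D^{q+1}/n,\,2D^{q+1}/n]$ so that $\mu/\lambda$ is an integer.

For each $a\le D$ we use a unit vector $\omega_a$ and a shift $u_a$. The *bins* of direction $a$ are the intervals $I=(b,b+r]$ with $b\in u_a+r\mathbb Z$. We assign weights to half-spaces $\{\omega_a^\top x>t\}$ as follows.

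- Each bin $(b,b+r]\subset[-r_1,r_1]$ has an *anchor* at $t=b$, of weight $\mu2^L$.
- The same bin has *satellites* at $t=b+2^{-l}r$, of weight $\mu2^l$, for $1\le l\le L$.
- Each $t\in w_0\mathbb Z\cap[-2,2]$ carries a *grid* half-space of weight $\lambda$.

There are at most $n^{1.1}$ half-spaces, and their total weight $\Lambda$ is at most $n$. For an anchored bin let $J_{I,l}=(b,b+2^{-l}r]$, and define
$$\kappa_a(x)=\sum_{I,l}\mu2^l\,\mathbf 1\{\omega_a^\top x\in J_{I,l}\}\le\delta:=D^{-1/2}.$$

**Lemma 4.1.** *The directions and shifts can be chosen, depending only on $n,d,r_0$, so that:*

*(i) any $d$ directions have determinant of absolute value at least $\tau:=D^{-d-1}$;*

*(ii) every unit vector is within $D^{-1/d}$ of some $\omega_a$;*

*(iii) $c\le\sum_a\kappa_a(x)\le C$ for all $x\in\mathbb B$.*

Fix such a choice, an integer $M\ge1$ and a scale $R$ with $R\sqrt M\ge n^9$. For a half-space $H=\{\omega_a^\top x>t\}$ of weight $\mu_H$, we include the row $R(\omega_a,-t)$ exactly $M\mu_H/\lambda$ times with each sign. The width is at most $Mn^2$. We may therefore use width at most $n^2$ with large rows, or width at most $n^{20}$ with $R=1$.

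### 4.2 Kernel Decomposition

Let $\mathcal H$ be the RKHS of $\Lambda k_m$. It consists of the functions
$$f(x)=\sum_H\sqrt{\mu_H}\,\mathbf 1_H(x)\,c_H^\top z_x,$$
and $\|f\|_{\mathcal H}$ is the least Euclidean norm of a coefficient vector. The function $\mathcal Iy$ is the interpolant of least $\mathcal H$-norm.

The first proposition shows that only $O(\gamma n)$ directions are strong, and that no normalized function concentrates on a few observations.

**Proposition 4.2.**

*(i) There is a subspace $\mathcal H_0\subset\mathcal H$ of codimension at most $C\gamma n$ on which $n\|f\|_\rho^2\le C\gamma\|f\|_{\mathcal H}^2$.*

*(ii) If $\|f\|_{\mathcal H}^2+\gamma n\|f\|_\rho^2\le1$, then $|f|\le C$ on $\operatorname{supp}\rho$ and $n\int f^4d\rho\le D^{-1/3}$.*

The second transfers this structure to the sample.

**Proposition 4.3.**

*(i) With probability at least $1-n^{-2}$, every $f\in\mathcal H$ satisfies*
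$$n\|f\|_\rho^2\le C\Bigl(\sum_{i<n}f(x_i)^2+\|f\|_{\mathcal H}^2\Bigr).\tag{4.1}$$

*(ii) On an input event $\Omega$ of probability at least $1-C/D$, the matrix $K$ is invertible and*
$$\|\mathcal Iy\|_{\mathcal H}^2\le C|y|^2+\mathcal Q(y)\qquad\text{for all }y\in\mathbb R^n.\tag{4.2}$$
*Here $\mathcal Q$ is a nonnegative quadratic form of trace at most $Cn/D$. For every fixed $g$ with $|g|\le3$, we also have $\mathbb E[\mathbf 1_\Omega\mathcal Q(g(X))]\le Cn/D$.*

The form $\mathcal Q$ accounts for a few very close pairs of inputs, which do occur when $d=2$.

### 4.3 Main Results

Let $\ell_n=\exp(\sqrt{\log n})$ and
$$\mathcal A_n=\inf\{\|f^\star-g\|_\rho^2:\ |g|\le1,\ g\text{ is }\ell_n\text{-Lipschitz}\}.$$
Then $\mathcal A_n\to0$ for every target, and $\mathcal A_n=O(\ell_n^{-2\alpha})$ for $\alpha$-Hölder targets.

**Theorem 4.4.** *Let $d\ge2$ and initialize as in Section 4.1. There are events $\Omega_n$ of probability at least $1-n^{-c}$ and random variables $\epsilon_n$ with*
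$$\mathbb E[\mathbf 1_{\Omega_n}\epsilon_n]\le C\Bigl(\mathcal A_n+\frac1{\sqrt{\log n}}\Bigr)$$
*such that the following hold on $\Omega_n$.*

*(i) Gradient flow has a unique solution, which converges to an interpolating limit $W(\infty)$.*

*(ii) For every $t\in[n^4,\infty]$, we have $\widehat R(f_{W(t)})\le e^{-n}$ and $\|f_{W(t)}-f^\star\|_\rho^2\le\epsilon_n$.*

*The same conclusions hold for gradient descent with any step size $\eta\le1/4$, where $t$ is $\eta$ times the number of steps.*

**Corollary 4.5 (Exact Rate).** *This sequence of initializations is balanced. For a Hölder target and the noise of Section 3, it satisfies $\mathcal E_n\asymp(\log n)^{-1/2}$, which is the optimal order among balanced sequences.*

### 4.4 Proof Outline

*(1) Weak Directions.* A satellite differs from its anchor by the indicator of a slab. The weight $\mu2^l$ compensates for the width $2^{-l}r$, so all $L$ scales have equal strength. Different scales and directions are nearly orthogonal (Appendix B).

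*(2) Sampling.* Large values of a normalized function require two slabs to intersect, which gives the fourth-moment bound. A barrier argument then controls sample covariances without a logarithmic loss. The light grid fits the close pairs (Appendix C).

*(3) Risk and Training.* The strong and weak directions each contribute $O(\gamma)$ to the variance. The grid approximates the target. No gate changes at a training input, so training follows the linearized dynamics exactly (Appendix D).

*(4) Optimality.* If a balanced initialization has variance $v$, then subspaces of dimension $n/v$ approximate its features little better than subspaces of dimension $nv$. For half-spaces, increasing the dimension by a factor $O(\log n)$ always reduces this error substantially. Hence $v^2\log n\gtrsim1$ (Appendix A).

## 5 Conclusion

Benign overfitting of two-layer ReLU networks does not require localized neurons. In the kernel regime, however, the input geometry determines its price. Polynomial rates are possible on spheres, only subpolynomial rates are possible at polynomial width on full-dimensional domains, and consistency fails on the line.

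Our guarantees are asymptotic, and we make no claim about practical sample sizes. For unbalanced initializations, a gap remains between Theorem 3.2(i) and $(\log n)^{-1/2}$. We also do not know whether feature learning can evade the lower bounds.

## Appendix A. Proofs of the Lower Bounds

Let $V=\int|w^X|^2d\rho$, with $V=\infty$ if $K$ is singular, and let $b=\mathcal If^\star(X)-f^\star$. Given $X$, the excess risk has mean $\|b\|_\rho^2+\sigma^2V$. It is distributed as the squared norm of a Hilbert-valued Rademacher sum, so its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives
$$\mathbb E\min\{1,\|b\|_\rho^2+\sigma^2V\}\le24\,\mathcal E_n.\tag{A.1}$$
For Theorem 3.2 it therefore suffices to bound $v=\max\{1/n,\ \mathbb E\min\{1,V\}\}$ from below. We may assume $v<1/2$. By Jensen's inequality, an independent input $x$ satisfies $\mathbb E\min\{1,|w^X(x)|^2\}\le v$.

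For a subspace $U\subset\mathbb R^m$, write $d_U(x)=\operatorname{dist}(\psi(x),U)^2$.

### A.1 Consequences of Small Variance

The first lemma shows that even large subspaces rarely improve on the span of the sample.

**Lemma A.1.** *For a deterministic subspace $U$ of dimension $N$ and an independent input $x$,*
$$\Pr[\Pi_Y(x)=0]\le v,\qquad \Pr[\Pi_Y(x)>8d_U(x)]\le C\bigl(v+\sqrt{Nv/n}\bigr).$$

*Proof.* The first event forces the Gram matrix of $(Y,x)$ to be singular.

Let $e(x)$ be the component of $\Phi(x)$ orthogonal to $\operatorname{span}\Phi(Y)$, and let $\hat e=e/|e|$. For another independent input $u$, whenever the weights are defined,
$$w^{(Y,u)}(x)=\bigl(w^Y(x)-\alpha w^Y(u),\ \alpha\bigr),\qquad \alpha=\frac{\langle e(x),e(u)\rangle}{|e(u)|^2}.$$
Define $\alpha'$ by exchanging $x$ and $u$. If $w^{(Y,u)}(x)$ and $w^{(Y,x)}(u)$ both have norm at most $1/2$, the two identities give $|w^Y(x)|,|w^Y(u)|\le1$. Hence the set
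$$\mathcal G_Y=\{x:|w^Y(x)|\le1,\ e(x)\ne0\}$$
satisfies $\mathbb E\rho(\mathcal G_Y^c)\le8v$.

Put $S=|w^{(Y,u)}(x)|^2$. For $x,u\in\mathcal G_Y$ we have $S\le2+3\alpha^2$, so $\min\{1,\alpha^2\}\le6\alpha^2/(1+S)$. Exchangeability of $(Y,u)$ gives $\mathbb E[\alpha^2/(1+S);\,S<\infty]\le v/n$. Moreover,
$$\langle\hat e(x),\hat e(u)\rangle^2=\alpha\alpha'\le\min\{1,\alpha^2\}+\min\{1,\alpha'^2\}.$$
Thus $\Gamma_Y=\int_{\mathcal G_Y}\hat e\hat e^\top d\rho$ satisfies $\mathbb E\|\Gamma_Y\|_{\mathrm F}^2\le12v/n$.

If $\Pi_Y(x)>8d_U(x)$, then $\Phi(x)$ is within $|e(x)|/2$ of $U\otimes\mathbb R^{d+1}$. Projecting off $\operatorname{span}\Phi(Y)$ shows that $\hat e(x)$ is within $1/2$ of a subspace of dimension at most $(d+1)N$ that does not depend on $x$. The mass of such $x\in\mathcal G_Y$ is at most $\frac43\sqrt{(d+1)N}\,\|\Gamma_Y\|_{\mathrm F}$. Taking expectations finishes the proof. ∎

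Conversely, a small subspace is already comparable to the span of the sample.

**Lemma A.2.** *There is a subspace $U$ with $\dim U\le32nv$ and $\int d_U\,d\rho\le8\,\mathbb E\Pi_Y(x)$.*

*Proof.* The event $F=\{V\le2v\}$ has probability at least $1/2$. Define $\mathcal Lg=\mathbb E[\mathcal Ig(X)\mid F]$ on $L^2(\rho)$. Its integral kernel is $n\,\mathbb E[w_1^X(\cdot)\mathbf 1_F\mid x_1=u]/\Pr[F]$, so $\|\mathcal L\|_{\mathrm{HS}}^2\le8nv$.

The vector $\sum_iw_i^X(x)\Phi(x_i)$ is the projection of $\Phi(x)$ onto $\operatorname{span}\Phi(X)$. Jensen's inequality therefore gives
$$\frac1m\sum_j\|(I-\mathcal L)\mathbf 1_{H_j}\|_\rho^2\le2\,\mathbb E\Pi_Y(x).$$
Let $\mathcal V$ be the spectral subspace of $(I-\mathcal L)^*(I-\mathcal L)$ for $[0,1/4)$. On it $\|\mathcal Lg\|_\rho\ge\|g\|_\rho/2$, so $\dim\mathcal V\le32nv$. Every $g$ satisfies $\operatorname{dist}(g,\mathcal V)\le2\|(I-\mathcal L)g\|_\rho$. Projecting each coordinate of $\psi$ onto $\mathcal V$ gives a map whose values span the required $U$. ∎

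### A.2 Refining an Approximation of Half-Spaces

We use Córdoba's inequality [9] in the following form. For $0<r\le1$, the supremum of the averages over all $1\times r$ rectangles containing a point defines an operator of norm at most $C\log(2/r)$ on $L^2(\mathbb R^2)$. In this subsection $r$ denotes a variable scale.

**Lemma A.3.** *Let $Q$ be a cube and $Q'$ the concentric cube $10d$ times smaller. Let $E\subset Q$ be measurable, $\dim U\le N$ with $1\le N\le n^2$, and $0<\varepsilon<1$. Put $\mathcal J=\int_{Q\setminus E}d_U\,dx$. There are a subspace $U'$ and a set $E'\subset Q'$ with*
$$\dim U'\le CN\varepsilon^{-d}\log n,\qquad |E'|\le(\log n)^C|E|+Cn^{-2}|Q|,\qquad \int_{Q'\setminus E'}d_{U'}\,dx\le C\varepsilon\mathcal J .$$
*If $\mathcal J\le c|Q|/(mn^4)$, then $d_{U'}=0$ on $Q'\setminus E'$. The constants depend only on $d$.*

*Proof.* **Coordinates.** Rescale so that $Q'=[-1,1]^d$. Indicators that are constant on $Q'$ need no approximation. Divide the others into $d$ classes according to the largest coordinate of the normal. It suffices to treat one class.

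Up to complements and null sets, we then have $H_j=\{x_d>p_j^\top x'+t_j\}$, where $x=(x',x_d)$ and $\vartheta_j=(p_j,t_j)$ has $\ell^1$-norm at most $2d$. We measure parameter distances in $\ell^1$. We work in the column $x'\in[-1,1]^{d-1}$, and let $S_j(r)$ be its part where $|x_d-p_j^\top x'-t_j|\le r$. If $\vartheta_{j'}$ is at distance $\ell$ from $\vartheta_j$, then the wedge $H_j\triangle H_{j'}$ lies in $S_j(\ell)$ and has volume between $c_1\ell$ and $C\ell$.

Let $\mathcal V$ be spanned by the constants and the coordinates of the projection of $\psi$ onto $U$. We restrict these functions to the part of the column in $Q\setminus E$ and extend them by zero. Then $\dim\mathcal V\le N+1$. The squared distances $\delta_j$ from $\mathcal V$ to the similarly restricted $\mathbf 1_{H_j}$ satisfy $m^{-1}\sum_j\delta_j\le\mathcal J$.

A *scale* is a power of two that is at least $n^{-4}$. A scale $r\le8d$ is *bad for $j$* if $|S_j(r)\cap E|>c_1r/4$. Let $r_j$ be the smallest scale that is at least $16\delta_j/c_1$ and has no larger bad scale. The numbers $r_j$ take $O(\log n)$ values.

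**Packing.** We claim that a subset of $\{\vartheta_j:r_j=r\}$ with mutual distances greater than $r$ has at most $CN$ elements. For each element $j$, let $j'$ be its nearest neighbor in the subset, at distance $\ell_j$. Define
$$g_j=\ell_j^{-1/2}(\mathbf 1_{H_j}-\mathbf 1_{H_{j'}})$$
on the column, and zero elsewhere. The scale in $[\ell_j,2\ell_j)$ is not bad, so $\|g_j\mathbf 1_{E^c}\|_2^2\ge c_1/2$. The squared distance of $g_j\mathbf 1_{E^c}$ from $\mathcal V$ is at most $2(\delta_j+\delta_{j'})/\ell_j\le c_1/4$. Hence the orthogonal projection $P$ onto $\mathcal V$ satisfies $\|Pg_j\|_2\ge\sqrt{c_1}/2$.

After a shear, a translation and a normalized dilation of $x_d$, all the $g_j$ belong to one compact subset of $L^2(\mathbb R^d)$. So there is $A=A(d)$ such that the unitary Fourier transform of $g_j$ has norm at most $\sqrt{c_1}/4$ outside
$$T_j=\{\xi:\ |\xi'+\xi_dp_j|\le A,\ \ A^{-1}\le\ell_j|\xi_d|\le A\}.$$
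Group the indices by the scale $r'\in[\ell_j,2\ell_j)$ and by the lattice cube of side $r'$ containing $p_j$. Let $\tilde g_j$ be the Fourier restriction of $g_j$ to the union of the $T_i$ in its group.

These unions have bounded overlap, because $\xi_d$ determines $r'$, and then $\xi'/\xi_d$ determines the cube, up to boundedly many choices. Within a group the parameters are $r'/2$-separated, so the supports of the $g_j$ also have bounded overlap. Consequently $\|\sum_ja_j\tilde g_j\|_2^2\le C\sum_ja_j^2$ for all coefficients. It follows that $\sum_j\|P\tilde g_j\|_2^2\le C\dim\mathcal V$. Each term is at least $c_1/16$, which proves the claim.

**Refinement.** By the claim, $\{\vartheta_j:r_j=r\}$ splits into at most $CN\varepsilon^{-d}$ clusters of diameter at most $\varepsilon r$. Replace each half-space by a representative of its cluster. The resulting feature map takes values in a subspace $U'$ of the stated dimension. Its $j$th indicator is incorrect only on a wedge of volume at most $C\varepsilon r_j$ inside $S_j(r_j)$.

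By minimality, either $r_j<32\delta_j/c_1$, or $r_j$ is the smallest scale, or $r_j$ is bad for $j$. Let $E'$ be the part of $Q'$ covered by the slabs $S_j(r_j)$ in the last two cases, together with the boundary hyperplanes. The first case contributes at most $C\varepsilon\mathcal J$ to the integral, and it cannot occur when $\mathcal J\le c/(mn^4)$. By packing, the slabs of the second case cover volume at most $CNn^{-4}$.

Finally, suppose that $x\in S_j(r)$ and $r$ is bad for $j$. Average $\mathbf 1_E$ successively over the parallelograms
$$\{t(e_i+p_{j,i}e_d)+t'e_d:\ |t|\le2,\ |t'|\le4r\},\qquad i<d.$$
The resulting averaging measure at $x$ has density at least $c/r$ on $S_j(r)$, so the average is at least $c$. Each of the $d-1$ averages is dominated by a constant multiple of a rescaled planar maximal operator. Córdoba's inequality, Fubini's theorem and Chebyshev's inequality bound the volume of all such $x$ by $C(\log n)^{2d-2}|E|$. We sum over the scales. ∎

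### A.3 Proof of Theorem 3.2

Fix a cube $Q\subset B(0,r_0)$. On it, $\rho$ is comparable to Lebesgue measure.

*Part (ii).* Let $\pi=\rho(Q')$ and $\bar\Pi=\mathbb E\Pi_Y(x)>0$. By balance, there is a constant $B$ with $\Pr[\Pi_Y(x)<\bar\Pi/B]\le\pi/4$ for large $n$.

Apply Lemma A.3 with $E=\emptyset$ to the subspace of Lemma A.2. For a sufficiently small constant $\varepsilon$, Markov's inequality gives $d_{U'}<\bar\Pi/(8B)$ on a set of mass at least $3\pi/4$. Also $\dim U'\le Cnv\log n$. Lemma A.1 now yields
$$\pi/2\le C\bigl(v+v\sqrt{\log n}\bigr).$$

*Part (i).* We may assume $v\le(\log n)^{-C_0}$ for a large constant $C_0$, since otherwise the claim holds. Put $\varepsilon=v^{1/(4d)}$, and start from $U_0=\{0\}$, $Q_0=Q$ and $E_0=\emptyset$.

Given $U_i$ of dimension at most $n$, Lemma A.3 produces $U'$ of dimension at most $n/\sqrt v$ and a set $E'$ in $Q_{i+1}=Q_i'$. By Lemma A.1, some realization of $Y$ satisfies $\Pi_Y\le8d_{U'}$ outside a set of mass $Cv^{1/4}$. Let $E_{i+1}$ be the union of $E'$ with the part of this set in $Q_{i+1}$. Let $U_{i+1}=\operatorname{span}\psi(Y)$, so that $d_{U_{i+1}}\le\Pi_Y$. With $\mathcal J_i=\int_{Q_i\setminus E_i}d_{U_i}\,dx$, we obtain
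$$\mathcal J_{i+1}\le C\varepsilon\mathcal J_i,\qquad |E_{i+1}|\le(\log n)^C|E_i|+Cv^{1/4}.$$

Take $J=\lfloor c\log(1/v)/\log\log n\rfloor$ with $c$ small. Then
$$|E_{J+1}|\le v^{1/8},\qquad |Q_{J+1}|\ge v^{1/16},\qquad \mathcal J_J\le v^{J/(8d)}|Q_J|.$$
If $v^{J/(8d)}\le c/(mn^4)$, the next refinement has $d_{U'}=0$ on a set of mass at least $cv^{1/16}$. The two bounds in Lemma A.1 limit this mass to $Cv^{1/4}$, a contradiction. Hence $J\log(1/v)\le C\log(mn)$. This gives $\log^2(1/v)\le C_A\log n\log\log n$, as required. ∎

### A.4 Proof of Theorem 3.3

Suppose that both risks tend to zero along a subsequence. Fix a large constant $J$, and then a small $\varepsilon>0$. Draw $n+1$ inputs, sort them as $t_0<\dots<t_n$, and write $z_l=z_{t_l}$.

For an index $i$, set $\alpha_i=1$, and let $-\alpha_l$, $l\ne i$, be the interpolation weights at $t_i$ from the other $n$ inputs. Call $i$ *stable* if their Gram matrix is invertible and
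$$\sum_{l\ne i}\alpha_l^2\le\varepsilon^2,\qquad \Bigl|\sum_l\alpha_lz_l\Bigr|\le\varepsilon .$$
By (A.1) for the two targets, the expected fraction of unstable indices tends to zero. The density bounds imply that a positive expected fraction of indices begin a run of $2J+6$ gaps with lengths in $[1/n,3/n]$. Hence some realization contains such a run with all indices stable. We show that this is impossible.

Let $h_g=t_{g+1}-t_g$, let $\mu_g$ be the fraction of neurons with a kink in this gap, and put $\nu_g=\mu_g/h_g$. Let $i$ be one of the three middle indices of the run. The function $f=\sum_l\alpha_lk_m(\cdot,t_l)$ vanishes at every $t_l\ne t_i$, and $f(t_i)=s:=|\sum_l\alpha_l\Phi(t_l)|^2$. We have
$$f(x)=z_x^\top F(x),\qquad F(x)=\frac1m\sum_j\mathbf 1_{H_j}(x)\sum_{t_l\in H_j}\alpha_lz_l .$$
Neurons of both orientations give $F(t_{g+1})-F(t_g)=\mu_gP_g$ with $|P_g-\sum_{l>g}\alpha_lz_l|\le\varepsilon$. By Jensen's inequality, $s\ge\sum_g\mu_g|P_g|^2$. The slopes $\Delta_g=(f(t_{g+1})-f(t_g))/h_g$ satisfy
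$$\Delta_g-\Delta_{g-1}=\nu_g\,z_{g+1}^\top P_g-\nu_{g-1}\,z_{g-1}^\top P_{g-1}.\tag{A.2}$$

Note that $|P_g|\le C\sqrt n$. Within the run, and up to errors $O(J\varepsilon+J/\sqrt n)$, the numbers $z_l^\top P_g$ therefore equal a constant $p_+$ for $g\ge i$ and a constant $p_-$ for $g<i$. Here $p_--p_+=|z_i|^2\ge1$.

Say that $i$ *points right* if $|p_+|\ge1/2$. In this case, (A.2) for $g\ge i+2$ shows that $\nu_{i+1},\dots,\nu_{i+J}$ are within a factor two of one another. They are positive, because three inputs with identical gates have linearly dependent features. Equation (A.2) for $g=i+1$ now gives
$$2|p_+|(\nu_i+\nu_{i+1})\ge s/h_i\ge cJ\nu_{i+1}p_+^2 .$$
For large $J$ this forces $\nu_i>2\nu_{i+1}$.

Otherwise $|p_-|\ge1/2$, the reflected conclusions hold, and we say that $i$ points left. Two of the three middle indices point the same way. By symmetry, suppose that $i<i'$ both point right. Then $\nu_{i'}>2\nu_{i'+1}$ contradicts the comparability obtained from $i$. ∎

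## Appendix B. Kernel Lemmas

### B.1 Proof of Lemma 4.1

Draw the directions independently and uniformly. A given determinant is smaller than $\tau$ in absolute value with probability at most $C\tau$, so (i) fails with probability $O(1/D)$. A cap of radius $D^{-1/d}/2$ contains at least $cD^{1/d}$ directions in expectation, and a union bound over a net gives (ii).

Since $d\ge2$, each $x\in\mathbb B$ satisfies $\Pr[|\omega_a^\top x|\le r_1/4]\ge c$. Using a fixed $r_1/4$-net, we find that with probability tending to one, every $x\in\mathbb B$ has at least $cD$ directions with $|\omega_a^\top x|\le r_1/2$.

Now draw the shifts independently and uniformly from $2^{-L}r\{0,\dots,2^L-1\}$. Then $\mathbb E\kappa_a(x)\le\mu L=1/D$, with equality for the directions just described. By Chernoff's inequality, (iii) fails at a given $x$ with probability at most $2e^{-c/\delta}$. For all shifts, the functions $\kappa_a$ are constant on the cells cut out by the hyperplanes $\omega_a^\top x\in2^{-L}r\mathbb Z$. At most $n^{2d}$ cells meet $\mathbb B$, so a union bound finishes the proof. ∎

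### B.2 Weak Directions

Represent $f\in\mathcal H$ by its minimal coefficient vector, which depends linearly on $f$. Write
$$f=\sum_af_a,\qquad f_a(x)=z_x^\top F_a(\omega_a^\top x),\qquad F_a=B_a+S_a+G_a .$$
Here $G_a$ is the grid contribution, $S_a=-\sum_{I,l}\sqrt{\mu2^l}\,c_{I,l}\mathbf 1_{J_{I,l}}$ uses the satellite coefficients, and $B_a$ is constant on bins.

Let $\mathsf c_{a,I}$ be the norm of the coefficients whose offsets are interior to $I$, so that $\sum\mathsf c_{a,I}^2\le\|f\|_{\mathcal H}^2$. Put $\beta=\lambda/w_0\le2D^{2q+1}$. The functions $2^{l/2}\mathbf 1_{J_{I,l}}$ have Gram matrix $(r2^{-|l-l'|/2})$. Together with Cauchy–Schwarz, this gives, for $\omega_a^\top x\in I$,
$$\int_I|S_a|^2\le\frac{C\gamma}n\mathsf c_{a,I}^2,\qquad |S_a(\omega_a^\top x)|^2\le\kappa_a(x)\mathsf c_{a,I}^2,\qquad (\operatorname{osc}_IG_a)^2\le2\beta r\,\mathsf c_{a,I}^2.\tag{B.1}$$

Suppose that scalar functions $g_a$ are supported in $[-2,2]$ and have mean zero on every bin of direction $a$. Then
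$$\Bigl\|\sum_ag_a(\omega_a^\top\cdot)\Bigr\|_\rho^2\le C\sum_a\|g_a\|_{L^2(\mathbb R)}^2.\tag{B.2}$$
To see this, dominate $\rho$ by a multiple of the standard Gaussian law. By Lemma 4.1(i), the sine of the angle between two directions is at least $\tau$. The joint Gaussian density of the two projections is therefore $C\tau^{-2}$-Lipschitz. The vanishing means bound each cross term by $Cr\tau^{-2}\|g_a\|_2\|g_{a'}\|_2$, and $Dr\tau^{-2}\to0$.

*Proof of Proposition 4.2(i).* Define $\mathcal H_0$ by requiring each $F_a$ to have mean zero on every bin meeting $[-1,1]$. These are at most $CD/r=C\gamma n$ linear conditions. On those bins, (B.1) bounds $\sum_a\int|F_a|^2$ by $C(\gamma/n+\beta r^2)\|f\|_{\mathcal H}^2$, and $\beta r^2\le\gamma/n$. We apply (B.2) to each coordinate. ∎

### B.3 Proof of Proposition 4.2(ii)

Let $h=D^{-2q-6}$. Choose a real even Schwartz function $\varphi$ on $\mathbb R$ whose convolution multiplier equals one on $[-1,1]$, and put $\varphi_h=h^{-1}\varphi(\cdot/h)$. Define
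$$\bar f_a(x)=\int f_a(x-s\omega_a)\varphi_h(s)\,ds,\qquad g_a=f_a-\bar f_a .$$
Since $|F_a|\le\sqrt n$, the derivatives of $\bar f_a$ of order $j$ are at most $C_j\sqrt n\,h^{-j}$ on $2\mathbb B$. Both $f_a$ and $\bar f_a$ are affine in the variables orthogonal to $\omega_a$.

**Separating the directions.** Let $\zeta$ be a smooth cutoff, equal to one on $B(0,5r_1)$ and supported in $B(0,r_0)$. Differentiating orthogonally to $\omega_a$ shows that $\widehat{\zeta f_a}$ has $L^2$-norm $O(n^{-10})$ outside the $h^{-1/2}$-neighborhood of the line $\mathbb R\omega_a$. Let $T_a$ be the part of this neighborhood where $|\omega_a^\top\xi|\ge1/h$. Because $\tau/h\gg h^{-1/2}$, it misses the neighborhoods of all the other lines.

Apply the filter defining $g_a$ to $\zeta f_a$. The result has norm at most $C\|\widehat{\zeta f}\|_{L^2(T_a)}+O(n^{-9})$, and it equals $g_a+O(n^{-10})$ on $B(0,4r_1)$. Summing over the disjoint sets $T_a$ gives
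$$\sum_a\|g_a\|_{L^2(B(0,4r_1))}^2\le C\|f\|_\rho^2+O(n^{-9})\le\frac C{\gamma n}.\tag{B.3}$$

**Pointwise bounds.** Let $I$ be a bin meeting $[-2r_1,2r_1]$. On the corresponding slab in $\mathbb B$, the function $g_a-z_x^\top S_a$ is within
$$C\bigl(\sqrt{\beta r}+\sqrt n\,h^{-2}r^2\bigr)\le n^{-1/4}$$
of a quadratic polynomial. By equivalence of norms, the supremum of this polynomial on the slab is at most $Cr^{-1/2}$ times its $L^2$-norm on the part of the slab in $B(0,4r_1)$. Recall that $r^{-1}=\gamma n/D$.

For the other bins, $B_a+S_a$ is constant within distance $r_1$. The filter annihilates affine functions, and $|G_a(t)-G_a(t')|^2\le\beta(|t-t'|+w_0)$. Hence $|g_a|\le C\sqrt{\beta h}\le CD^{-2}$ on those slabs.

Let $I_a(x)$ be the bin containing $\omega_a^\top x$. These estimates, (B.1) and (B.3) give numbers $e_{a,I}\ge0$ with $\sum e_{a,I}^2\le C$ such that, on $\mathbb B$,
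$$\sum_a|g_a(x)|\le\Gamma(x)+\frac CD,\qquad \Gamma(x)=\sum_a\bigl(D^{-1}+\kappa_a(x)\bigr)^{1/2}e_{a,I_a(x)} .$$
By Lemma 4.1(iii), $\Gamma(x)^2\le C\sum_ae_{a,I_a(x)}^2$. Thus $\Gamma\le C$ and $\|\Gamma\|_\rho^2\le Cr$.

**The smooth part.** The function $\bar f=\sum_a\bar f_a$ satisfies $|\bar f|\le|f|+\Gamma+C/D$ on $\mathbb B$. Fix $x\in\operatorname{supp}\rho$. On $B(x,h/D)$, it is within $1/n$ of a Taylor polynomial whose degree depends only on $d$.

By regularity, the conditional law of $\rho$ on this ball has bounded density relative to the uniform law. The supremum of a polynomial of bounded degree is therefore at most a constant times its mean absolute value under this conditional law. It follows that
$$|\bar f(x)|\le C(D/h)^{d/2}\sqrt r+C/D\le C/D .$$
Hence $|f|\le\Gamma+C/D\le C$ on $\operatorname{supp}\rho$.

**The fourth moment.** At most $CD^2$ slabs have $e_{a,I}>1/D$. At a point lying in at most one of them, $\Gamma\le C\sqrt\delta$. Two slabs of different directions intersect in mass at most $Cr^2/\tau$. Therefore
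$$n\int f^4d\rho\le C\delta\,n\|f\|_\rho^2+CnD^4r^2/\tau\le D^{-1/3}.\qquad∎$$

## Appendix C. Sampling Bounds

### C.1 Covariance Bounds without a Logarithmic Loss

The next lemma uses the higher-power barrier potential of [1, 16]. We add a martingale bound that controls the resolvent on every possible sample vector.

**Lemma C.1.** *For all $c_0,C_0>0$ there is $\varepsilon_0>0$ with the following property for large $n$. Let $Z$ be a random vector of dimension at most $n^2$, with $\Sigma=\mathbb E[ZZ^\top]$. Suppose that $|Z|^2\le\varepsilon_0$, that its range has a $1/n$-net of size at most $n^{C_0}$, and that $n\,\mathbb E\langle Z,u\rangle^4\le n^{-c_0}$ for all unit $u$. Then, with probability at least $1-n^{-2}$, independent copies satisfy*
$$\frac t2\Sigma-I\preceq\sum_{i\le t}Z_iZ_i^\top\preceq2t\Sigma+I\qquad\text{for all }t\le n.$$

*Proof.* Let $N_i=Z_iZ_i^\top-\Sigma/2$ for the lower bound and $N_i=2\Sigma-Z_iZ_i^\top$ for the upper bound. In both cases $\mathbb EN_i\succeq\Sigma/2$. We show that $A_t=I+\sum_{i\le t}N_i$ remains positive definite.

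Put $G_t=A_t^{-1}$ and $g=n^{c_0/10}$. Fix an integer $j\ge60/c_0$, and require $\varepsilon_0\le1/(40j)$. The fourth-moment assumption gives $g\|\Sigma\|\to0$. Stop the process when $\|G_t\|>g$, or when $u^\top G_tu>2\varepsilon_0$ for a point $u$ of the net.

Before stopping, $z^\top G_tz\le3\varepsilon_0$ throughout the range of $Z$. Hence $E=G_t^{1/2}N_{t+1}G_t^{1/2}$ has norm at most $4\varepsilon_0$. In particular, $A_{t+1}\succ0$ and $G_{t+1}=G_t^{1/2}(I+E)^{-1}G_t^{1/2}$. Moreover,
$$N_{t+1}G_tN_{t+1}\preceq6\varepsilon_0Z_{t+1}Z_{t+1}^\top+\varepsilon_0\Sigma .$$
The conditional expectation of $-E+2jE^2$ is therefore negative semidefinite.

The Lieb–Thirring inequality [17] states that $\operatorname{Tr}[(G^{1/2}BG^{1/2})^j]\le\operatorname{Tr}[G^jB^j]$ for positive semidefinite $G,B$. Combined with $(I+E)^{-j}\preceq I-jE+2j^2E^2$, it shows that the stopped process $\operatorname{Tr}G_t^j$ is a supermartingale. It starts at a value at most $n^2$, while $g^j\ge n^6$. The first stopping condition thus occurs with probability at most $n^{-4}$.

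For a net point $u$, the increment of $u^\top G_tu$ is at most
$$\xi_t=u^\top G_t^{1/2}(-E+2E^2)G_t^{1/2}u .$$
This variable has nonpositive conditional mean, and $|\xi_t|\le10\varepsilon_0^2$. It is also bounded in absolute value by $C(\langle Z_{t+1},G_tu\rangle^2+u^\top G_t\Sigma G_tu)$. Its conditional variances therefore sum to at most $Cg^4n^{-c_0}=Cn^{-3c_0/5}$.

By Freedman's inequality [10], a martingale with increments at most $b$ and predictable variance at most $\mathsf v$ reaches level $s$ with probability at most $(e\mathsf v/(bs))^{s/b}$. Take $s=\varepsilon_0$ and $b=20\varepsilon_0^2$. For sufficiently small $\varepsilon_0$, the bound is at most $n^{-C_0-4}$. A union bound over the net completes the proof. ∎

Each feature map below is polynomially Lipschitz on each of polynomially many cells, so the net assumption holds.

### C.2 Proof of Proposition 4.3

*Part (i).* Let $\Psi(x)=(\sqrt{\mu_H}\mathbf 1_H(x)z_x)_H$, and let $\Sigma_\Psi$ be its second-moment matrix. By Proposition 4.2(ii), Lemma C.1 applies to
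$$Z=\sqrt\varepsilon\,(I+\gamma n\Sigma_\Psi)^{-1/2}\Psi(x)$$
for a small constant $\varepsilon$. Its lower bound reads
$$\frac{n-1}2\|f\|_\rho^2\le\sum_{i<n}f(x_i)^2+\varepsilon^{-1}\bigl(\|f\|_{\mathcal H}^2+\gamma n\|f\|_\rho^2\bigr).$$
Since $\gamma\to0$, this proves (4.1).

*Part (ii).* Let $\chi(x)$ be the vector of Haar features
$$\sqrt{\mu2^l}\,\bigl(\mathbf 1_{J_{I,l}}-2\cdot\mathbf 1_{J_{I,l+1}}\bigr)(\omega_a^\top x),\qquad l<L.$$
Lemma 4.1(iii) gives $c\le|\chi(x)|^2\le C$. The satellites in a bin have total weight at most twice that of their anchor, so $\|u^\top\chi\|_{\mathcal H}\le C|u|$. Orthogonality of Haar functions, (B.2) and Proposition 4.2(ii) give, for unit $u$,
$$n\,\mathbb E\langle\chi(x),u\rangle^2\le C\gamma,\qquad n\,\mathbb E\langle\chi(x),u\rangle^4\le CD^{-1/3}.\tag{C.1}$$

**Close pairs.** Call two inputs *close* if their distance is at most $\varrho=D^{d+3}/n$. Call an input *crowded* if it has a close neighbor. Two inputs sharing bins in $d$ directions are within $Cr/\tau\le\varrho$. Hence inputs that are not close satisfy $|\langle\chi(x),\chi(x')\rangle|\le d\delta$.

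With probability at least $1-C/D$, the following statements hold:

- at most $D^q$ inputs are crowded;
- no input has two close neighbors;
- each crowded input is the only input in its grid cell of direction $\omega_1$.

Indeed, first-moment bounds on the three failure probabilities are $Cn^2\varrho^2/D^q$, $Cn^3\varrho^4$ and $C(n^3\varrho^2+n^2\varrho)w_0$.

**The other inputs.** By (C.1) and Bernstein's inequality, with probability at least $1-n^{-2}$ every uncrowded input satisfies
$$\sum_{l\ne i}\langle\chi(x_i),\chi(x_l)\rangle^2\le C_1\gamma.\tag{C.2}$$
Fix $S\subset\{1,\dots,n\}$, and let $\Xi$ have rows $\chi(x_l)^\top$, $l\notin S$. Lemma C.1, applied to a small multiple of $\chi$, gives $\|\Xi\|\le C$ with probability at least $1-n^{-2}$. Conditionally on such a $\Xi$, we apply the lemma again to a small multiple of
$$\gamma^{-1/2}\,\Xi\chi(x)\,\mathbf 1\{|\Xi\chi(x)|^2\le C_1\gamma\}.$$
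It follows that the matrix $T_S$ with rows $\Xi\chi(x_i)\mathbf 1\{|\Xi\chi(x_i)|^2\le C_1\gamma\}$, $i\in S$, has norm at most $C\sqrt\gamma$ with probability at least $1-2n^{-2}$. Its norm is always at most $Cn$. For a uniformly random $S$, Markov's inequality thus gives $\mathbb E_S\|T_S\|\le C\sqrt\gamma$ with probability at least $1-n^{-1/2}$ over $X$.

We now use the standard decoupling identity [5]. The off-diagonal part of the $\chi$-Gram matrix of the uncrowded inputs equals four times the expectation of its $S\times S^c$ block. Under (C.2), this block is a submatrix of $T_S$. The off-diagonal part therefore has norm $O(\sqrt\gamma)$, and this Gram matrix is at least $cI$. Let $\Omega$ be the intersection of these events with the three events on close pairs.

**Interpolation.** On $\Omega$, let $h_y=u_y^\top\chi$ interpolate the uncrowded labels with the least coefficient norm. Then $|u_y|\le C|y|$. We correct each crowded label by a multiple of the indicator of its grid cell. This produces an interpolant of all labels, and it proves (4.2) with
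$$\mathcal Q(y)=\frac8\lambda\sum_{i\text{ crowded}}(y_i-h_y(x_i))^2 .$$
Each linear form in this sum has bounded norm, so $\operatorname{Tr}\mathcal Q\le CD^q/\lambda\le Cn/D$.

Finally, let $y=g(X)$ with $|g|\le3$. Then $\|h_y\|_\rho\le C$ on $\Omega$, by (C.1). On $\Omega\cap\{x_i,x_l\text{ close}\}$, removing these two inputs leaves the set of uncrowded inputs unchanged. Thus $h_y$ agrees there with a function $h'$ determined by the other $n-2$ inputs. We set $h'=0$ when it is undefined or violates the norm bound. Independence gives
$$\mathbb E\bigl[\mathbf 1\{x_i,x_l\text{ close}\}\,(g(x_i)-h'(x_i))^2\bigr]\le C\varrho^2 .$$
Summing over pairs yields $\mathbb E[\mathbf 1_\Omega\mathcal Q(g(X))]\le Cn^2\varrho^2/\lambda\le Cn/D$. ∎

## Appendix D. Proofs of the Main Results

### D.1 Risk of the Tangent Interpolant

Let $\Omega'$ be the event on which both parts of Proposition 4.3 hold.

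**Variance.** By (4.1) and (4.2),
$$n\|\mathcal Iy\|_\rho^2\le C\bigl(|y|^2+\mathcal Q(y)\bigr).\tag{D.1}$$
The subspace $\{y:\mathcal Iy\in\mathcal H_0\}$ has codimension at most $C\gamma n$. On it, Proposition 4.2(i) improves (D.1) by a factor $\gamma$. Summing over an orthonormal basis adapted to this subspace gives
$$n\int|w^X|^2d\rho\le C\gamma n+C\operatorname{Tr}\mathcal Q\le C\gamma n .$$
Given $X$, the noise variables are independent, centered and of variance at most one. They therefore contribute at most $C\gamma$ to the expected excess risk.

**Approximation.** Let $g$ be $\ell_n$-Lipschitz with $|g|\le1$, and extend it from $\mathbb B$ to a periodic $C\ell_n$-Lipschitz function. By Jackson's theorem [11], it is within $C/\ell_n$ of a trigonometric polynomial of degree $O(\ell_n^2)$ with bounded coefficients.

We round the direction of each frequency using Lemma 4.1(ii). This changes the polynomial on $\mathbb B$ by at most $C\ell_n^{2d+2}D^{-1/d}$. Each resulting term is a $C\ell_n^2$-Lipschitz function of some $\omega_a^\top x$, which we extend from $[-1,1]$ so that it vanishes at $-2$. Its step approximation on the grid has error at most $C\ell_n^2w_0$ and $\mathcal H$-norm at most $C\ell_n^2/\sqrt\beta$. Since $\ell_n=n^{o(1)}$, we obtain $f_0\in\mathcal H$ with
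$$\sup_{\mathbb B}|f_0-g|\le\gamma,\qquad \|f_0\|_{\mathcal H}\le1 .$$

**Bias.** The function $f_0-\mathcal If_0(X)$ vanishes on the sample and has $\mathcal H$-norm at most one. By (4.1), its squared population norm is at most $C/n$. The remainder $g_1=f^\star-f_0$ is bounded by three. Equation (D.1) and Proposition 4.3(ii) give
$$\mathbb E[\mathbf 1_{\Omega'}\|\mathcal Ig_1(X)\|_\rho^2]\le C\|g_1\|_\rho^2+C/D .$$
Combining these bounds and optimizing over $g$, we conclude that
$$\mathbb E[\mathbf 1_{\Omega'}\|\mathcal Iy-f^\star\|_\rho^2]\le C(\mathcal A_n+\gamma).\tag{D.2}$$

### D.2 Proof of Theorem 4.4

Let $\mathcal N$ be the set of points within $n^{-7}$ of an initial hyperplane. Then $\rho(\mathcal N)\le n^{-5}$. Let $\Omega_n$ be the event that $\Omega'$ holds and no training input lies in $\mathcal N$.

On $\Omega_n$, (4.2) gives $\Lambda K\succeq n^{-1}I$, and hence $K\succeq n^{-2}I$. Let $J$ be the Jacobian of the training predictions at initialization. The linearized flow is
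$$W(t)-W(0)=J^\top K^{-1}\bigl(I-e^{-2tK/n}\bigr)y .$$
Its Frobenius norm is at most $(y^\top K^{-1}y)^{1/2}\le n^{3/2}$. Each row has at least $M$ identical copies, so it moves by at most $n^{3/2}/\sqrt M\le Rn^{-7.5}$.

Consequently, no preactivation reaches zero at a point of $\mathbb B\setminus\mathcal N$. The trajectory stays in an open region where the training risk equals its quadratic linearized version. It is therefore the unique gradient-flow solution, and it converges to an interpolant.

The network equals the linearized predictor outside $\mathcal N$, and both are bounded by $\sqrt2n^{3/2}$ on $\mathbb B$. Their squared population distance is thus at most $8n^{-2}$. For $t\ge n^4$ we have $\|e^{-2tK/n}\|\le e^{-2n}$. This bounds the training risk, and it places the linearized predictor within $\sqrt2n^{3/2}e^{-2n}$ of $\mathcal Iy$. The theorem follows from (D.2) with
$$\epsilon_n=2\|\mathcal Iy-f^\star\|_\rho^2+Cn^{-2}.$$

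For gradient descent, replace the exponential by $(I-2\eta K/n)^{t/\eta}$. Since $\|K\|\le2n$, this matrix lies between $0$ and $e^{-2tK/n}$, so the same bounds apply. ∎

### D.3 Proof of Corollary 4.5

We have
$$\Lambda\Pi_Y(x)=\sup\{f(x)^2:\ \|f\|_{\mathcal H}\le1,\ f(Y)=0\}.$$
When (4.1) holds, each such $f$ satisfies $n\|f\|_\rho^2\le C$. Proposition 4.2(ii) then gives $\Lambda\Pi_Y\le C$ on $\operatorname{supp}\rho$. Since $\Lambda\Pi_Y\le2n$ always, it follows that $\mathbb E[\Lambda\Pi_Y(x_n)]\le C$.

By (4.2), $\operatorname{Tr}[(\Lambda K)^{-1}]\le Cn$ with probability tending to one. Exchangeability and Markov's inequality give $1/(\Lambda\Pi_Y(x_n))=O_{\Pr}(1)$, so the sequence is balanced. The upper bound on $\mathcal E_n$ follows from (D.2), and the lower bound is Theorem 3.2(ii). ∎
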